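\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\MF}{\mathrm{MF}}

\title{Commitment to Claims-Dependent Reinsurance Premiums:\\ Long-Run Value and the Limits of the Mean Field Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the long-run value of commitment in the reinsurance market of Hu and Kong, where one reinsurer charges a common premium to $N$ heterogeneous insurers with exponential utilities, relative performance concerns and diffusion claims. Hu and Kong optimize over constant premiums. Here the reinsurer may commit to any bounded premium process adapted to the claim shocks. Under a nondegeneracy condition, which is void when all relative performance weights are below one, the attainable certainty equivalents per unit time converge, as the horizon $T$ grows, to a convex set given by a static formula. The reinsurer's long-run value is approached by premiums with a unique follower equilibrium, and it strictly exceeds the value of the best constant premium. Suppose further that the reinsurer is sufficiently risk tolerant, and that the insurers either have no relative performance concerns or share their claim rate and common-shock volatility. Then asymptotically optimal pricing leaves every insurer a vanishing gain per unit time.

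For identical insurers with weight below one and a sufficiently risk-tolerant reinsurer, we also let $N$ and $T$ grow together. The value per unit time converges to the long-run mean field value if $T/\log N\to0$, and to a strictly larger constant if $T/\log N\to\infty$. Both limits are explicit.
\end{abstract}

\section{Introduction}

A reinsurer that has paid large losses often raises its rates. If the insurers know this in advance, their present demand changes. A bad claims experience now hurts them twice, through the claims and through the cost of future cover, so they cede more at any given price. A reinsurer that can commit to a pricing rule therefore has two instruments: the premium, and the sensitivity of future premiums to present claims.

The explicit solutions in the literature on Stackelberg reinsurance typically use only the first. Chen and Shen \cite{CS} introduced the continuous-time game with one insurer, and Bai et al.\ \cite{Bai} treated two competing insurers. Hu and Kong \cite{HK} consider many heterogeneous insurers who face one common premium. Restricting all controls to constants, they characterize the equilibria and prove convergence to a mean field game. Their sequel \cite{HK2} allows several pricing classes, again with constant controls. Time-dependent controls are among the extensions proposed in \cite{HK}.

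A separate literature studies commitment in general stochastic Stackelberg games. Hern\'andez, Hern\'andez-Santib\'a\~nez, Hubert and Possama\"i \cite{HHHP} take the continuation value of a single follower as a state variable. They obtain a stochastic target problem and a system of Hamilton--Jacobi--Bellman equations; see also \cite{KMZ}. With several followers, the response may fail to exist \cite{FdR} or to be unique, and the problem of a pessimistic leader is largely open \cite{LZZ}. Anthropelos and Kardaras \cite{AK} solve the problem of a strategic agent with exponential utility in a complete one-period market. Completeness is lost here, because retentions lie in $[0,1]$ and one price serves $N$ different risks. Loss-sensitive reinsurance premiums also arise from moral hazard \cite{DS}, which is absent from our model. For a fixed horizon, Djete \cite{Dj} proves mean field convergence in a class of principal--agent problems.

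We remove the restriction to constant premiums and retentions in \cite{HK} and solve the resulting game to leading order in the horizon. There are three main results.

First, we identify the long-run set of attainable certainty equivalents of all $N+1$ players (Theorem~\ref{thm:main}). The only hypothesis is Assumption~\ref{ass:nd}, which is void if all relative performance weights are below one. The premiums that we construct induce a unique follower equilibrium, so optimistic and pessimistic reinsurers have the same long-run value.

Second, this value is strictly larger than that of the best constant premium. Under a local regularity condition, the constant premium is beaten at every horizon (Theorem~\ref{thm:const}). For two classes of heterogeneous markets, a sufficiently risk-tolerant reinsurer drives the long-run gain of every insurer to zero, although it posts only one price and charges no fees (Theorem~\ref{thm:surplus}).

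Third, for identical insurers with weight below one and a sufficiently risk-tolerant reinsurer, the mean field game gives the correct long-run value when $T\ll\log N$ and a strictly smaller value than the true one when $T\gg\log N$ (Theorem~\ref{thm:log}). Beyond the horizon $\log N$, a common premium can act as individual experience rating for all insurers at once. Constant controls hide this effect, since their value per unit time does not depend on $T$.

The method comes from repeated games. Our static formula is an analogue of the half-space characterization of Fudenberg and Levine \cite{FL}. Enforcement on tangent hyperplanes goes back to \cite{FLM}, and in continuous time to \cite{San,BF}. A final phase that honors earlier promises appears in \cite{BK}. In our game, that phase must deliver $N+1$ separate promises exactly, with one price and no transfers. We show that this can be done, in time of order $\log N$, because the players' marginal utilities weight the claim histories differently. The device is related in spirit to the use of differing beliefs in \cite{CM}.

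Section~\ref{sec:finite} treats the finite-player game and Section~\ref{sec:mf} the mean field game. Section~\ref{sec:conv} compares them. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Finite-Player Stackelberg--Nash Game}\label{sec:finite}

\subsection{Model Formulation and Equilibrium Concept}

Let $W=(W^0,\dots,W^N)$ be a standard Brownian motion with its augmented filtration, and let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. As in \cite{HK}, insurer $i\in\{1,\dots,N\}$ has claims
\[
dC^i_t=a_i\,dt-\nu_i\cdot dW_t,\qquad \nu_i=w_ie_0+v_ie_i,\qquad a_i,w_i,v_i>0 .
\]
It retains a proportion $q_i\in[0,1]$ and cedes $c_i=1-q_i$ at the common premium rate $p\ge0$. It has exponential utility, with risk tolerance $\gamma_i>0$, for its terminal wealth minus $\theta_i\in[0,1]$ times the insurers' average terminal wealth. The reinsurer is player $0$. It holds the average of the ceded books and has exponential utility with risk tolerance $\gamma_0>0$. A bar denotes an average over the insurers.

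Up to additive constants, the players' payoffs are $R^i_T$, where $R^i_0=0$, $dR^i_t=b^i(p_t,q_t)\,dt+\Sigma^i(q_t)\cdot dW_t$, and
\begin{align*}
b^0&=\frac1N\sum_{j=1}^Nc_j(p-a_j),& \Sigma^0&=\frac1N\sum_{j=1}^Nc_j\nu_j,\\
b^i&=A_i-c_i(p-a_i)+\theta_ib^0,& \Sigma^i&=q_i\nu_i-\frac{\theta_i}N\sum_{j=1}^Nq_j\nu_j\qquad(i\ge1).
\end{align*}
Here $A_i=|\Sigma^i(\mathbf 1)|^2/(2\gamma_i)$, and $\mathbf 1$ denotes full retention by all insurers. With this normalization,
\[
G^i(p,q)=-\gamma_i\log\E\big[e^{-R^i_T/\gamma_i}\big],\qquad i=0,\dots,N,
\]
is player $i$'s certainty-equivalent \emph{gain} over a market without reinsurance.

\begin{definition}
A \emph{premium process} is a bounded, nonnegative, progressively measurable process $p$. A \emph{follower equilibrium} for $p$ is a progressively measurable $[0,1]^N$-valued process $q$ such that no insurer $i$ can increase $G^i$ by changing $q_i$ alone. Let $\mathcal K_T\subset\R^{N+1}$ be the set of gain vectors $G(p,q)$ of all such pairs. The reinsurer's \emph{value} is $\cV_T=\sup\{y_0:y\in\mathcal K_T\}$.
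\end{definition}

\begin{remark}
The reinsurer commits at time zero. Its premium may react to the claim shocks, but not to the insurers' actions. As in \cite{HK} there is no price cap, so the bound may depend on the process, and a very high premium amounts to withdrawing cover. We keep the investments at the constant levels found in \cite{HK}. Their returns are independent of $W$ and do not affect the gains.
\end{remark}

The following assumption is in force throughout.

\begin{assumption}\label{ass:nd}
If $\theta_i=1$, then $A_i+a_i\ne\bar a$.
\end{assumption}

In particular it excludes the case $N=\theta_1=1$, as does \cite{HK}.

\subsection{Follower Nash Equilibrium Response}

An \emph{action} is a pair $(p,Z)$, where $p\ge0$ and $Z$ is a matrix with rows $Z^0,\dots,Z^N\in\R^{N+1}$. The row $Z^i$ will be the sensitivity of player $i$'s continuation gain to $W$. Put $u_i=(\Sigma^i(q)+Z^i)/\gamma_i$ for $i=0,\dots,N$, and consider the conditions
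\begin{equation}\label{eq:IC}
(q'-q_i)\,(p-a_i-\nu_i\cdot u_i)\le0\qquad\text{for all }q'\in[0,1],\ i=1,\dots,N .
\end{equation}
They say that $q_i$ maximizes the concave function $b^i-\gamma_i|u_i|^2/2$, given the other retentions. With $\Pi$ the projection onto $[0,1]$, they are equivalent to
\begin{equation}\label{eq:fp}
q_i=\Pi\Big(\frac{\gamma_i(p-a_i)-\nu_i\cdot Z^i+\theta_iw_iV}{w_i^2+v_i^2(1-\theta_i/N)}\Big),\qquad V=\frac1N\sum_{j=1}^Nq_jw_j .
\end{equation}
This is the scalar fixed point of \cite{HK} with shifted claim rates. It is a contraction in $V$, because each $\theta_jw_j^2$ is smaller than the corresponding denominator. So it has a unique solution $\hat q(p,Z)$, which is Lipschitz in $(p,Z)$ and nondecreasing in $p$. Define
\[
F^i(p,Z)=b^i(p,q)-\frac{\gamma_i}2|u_i|^2\quad\text{at }q=\hat q(p,Z),\qquad i=0,\dots,N .
\]
The function $F^0(p,0)$ is the reduced premium objective of \cite{HK}.

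We record three properties. First, $F$ is continuous and
\begin{equation}\label{eq:lip}
|F(p,Z)-F(p,Z')|\le C(1+p+|Z|+|Z'|)\,|Z-Z'| .
\end{equation}
Second, $p\ge0$ and the choice $q'=1$ in \eqref{eq:IC} give
\begin{equation}\label{eq:pay}
-a_i\le c_i(p-a_i)\le c_i\,\nu_i\cdot u_i .
\end{equation}
Third, for $Z$ in a bounded set, every sufficiently large $p$ is \emph{prohibitive}, meaning that $\hat q=\mathbf 1$. In that case
\begin{equation}\label{eq:notrade}
F^i(p,Z)=-u_i^\circ\cdot Z^i-\frac{|Z^i|^2}{2\gamma_i},\qquad u_i^\circ:=\Sigma^i(\mathbf 1)/\gamma_i,\qquad i=0,\dots,N .
\end{equation}

As is usual for relative performance games \cite{ET,FdR}, equilibria solve a backward stochastic differential equation (BSDE), here
\begin{equation}\label{eq:bsde}
dY_t=-F(p_t,Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=0 .
\end{equation}
We write $Z\in\mathrm{BMO}$ if $\E_\tau\int_\tau^T|Z|^2dt$ is bounded uniformly over stopping times $\tau$.

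\begin{proposition}[Follower equilibrium]\label{prop:follower}
Let $p$ be a premium process.
\begin{enumerate}
\item[(i)] For every follower equilibrium $q$, there is a solution of \eqref{eq:bsde} with $Y$ bounded, $Z\in\mathrm{BMO}$, $q=\hat q(p,Z)$ and $G(p,q)=Y_0$.
\item[(ii)] If \eqref{eq:bsde} has a solution with bounded $Z$, then $\hat q(p,Z)$ is the unique follower equilibrium, and its gain vector is $Y_0$.
\end{enumerate}
\end{proposition}

\begin{proof} See Appendix~\ref{app:follower}. \end{proof}

For a constant premium, (ii) applies with $Z=0$ and recovers the response in \cite{HK}. The best constant premium thus earns $Tg^{c}$, where $g^c=\max_pF^0(p,0)\ge0$.

\subsection{Leader's Optimization Problem and the Long-Run Value}

Given weights $\lambda\in\R^{N+1}$, call an action \emph{balanced} if $\lambda^\top Z=\sum_i\lambda_iZ^i=0$, and call $\lambda\cdot F(p,Z)$ its \emph{score}. Define
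\begin{equation}\label{eq:W}
k(\lambda)=\sup\{\lambda\cdot F(p,Z):p\ge0,\ \lambda^\top Z=0\},\qquad
\cW=\{y:\lambda\cdot y\le k(\lambda)\text{ for all }\lambda\}.
\end{equation}
A prohibitive premium with $Z=0$ shows that $k\ge0$. The value $+\infty$ is allowed.

\begin{proposition}[Upper bound]\label{prop:upper}
In every follower equilibrium, $\lambda\cdot Y_t\le(T-t)k(\lambda)$ for all $\lambda$ and $t<T$. In particular $\mathcal K_T\subset T\cW$.
\end{proposition}

\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The converse rests on two facts. For $p\le\min_ja_j$ we have $\hat q(p,0)=0$, and each $F^i(p,0)$ is affine in $p$. Its slope is nonzero unless $i\ge1$ and $\theta_i=1$, in which case its value is $A_i+a_i-\bar a$. Hence there is a premium $p_\circ$ with
\[
f_i:=F^i(p_\circ,0)\ne0,\qquad i=0,\dots,N .
\]
Moreover $d:=\min_{i\ne j}|u_i^\circ-u_j^\circ|>0$. Indeed, for $i\ge1$ the $i$th coordinate of $u_j^\circ$ is positive exactly when $j=i$.

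Call $y$ \emph{$(\delta,M)$-enforceable}, with $\delta,M>0$, if every $\lambda$ admits a balanced action with $\max_i|Z^i|\le M$ and $\lambda\cdot(F(p,Z)-y)\ge\delta\|\lambda\|_1$.

\begin{proposition}[Construction of premiums]\label{prop:construct}
Let $y$ be $(\delta,M)$-enforceable. For every $T\ge C\log(N+1)$ there is a premium process with a unique follower equilibrium and
\[
\|G-Ty\|_\infty\le C\log(N+1).
\]
The constant $C$ depends only on $\delta$, $M$, $\|y\|_\infty$, and positive lower and upper bounds for $d$, the $|f_i|$ and the $\gamma_i$.
\end{proposition}

\begin{proof} See Appendix~\ref{app:construct}. \end{proof}

The premium has three phases. During the first and longest, the reinsurer keeps the vector of promised gains near a straight line, with probability one. During the second it withdraws cover and observes the claims. During the third it offers cover at the rate $p_\circ$, for a duration determined by those observations.

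\begin{theorem}[Long-run value of commitment]\label{thm:main}
The set $\cW$ is compact and convex and has nonempty interior. For every interior point $y$ and all large $T$, some premium process has a unique follower equilibrium and gain vector $Ty+O(1)$. Consequently $\mathcal K_T/T\to\cW$ in the Hausdorff distance, and
\[
\sup_{T>0}\frac{\cV_T}{T}=\lim_{T\to\infty}\frac{\cV_T}T=g^*:=\max_{y\in\cW}y_0 .
\]
\end{theorem}

\begin{proof} See Appendix~\ref{app:main}. \end{proof}

We next compare $g^*$ with $g^c$. Following \cite{HK}, a \emph{threshold} is a constant premium at which some insurer leaves full cession or reaches full retention.

\begin{theorem}[Constant premiums are not optimal]\label{thm:const}\
\begin{enumerate}
\item[(i)] We have $g^*>g^c$.
\item[(ii)] Let $p^*$ be an optimal constant premium that is not a threshold and at which some insurer cedes risk. Suppose that $\partial_pF^i(p^*,0)\ne0$ for every partially retaining insurer $i$. Then $\cV_T>Tg^c$ for every $T>0$.
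\end{enumerate}
\end{theorem}

\begin{proof} See Appendix~\ref{app:const}. \end{proof}

The derivative condition holds automatically when $\theta_i=0$, since then $\partial_pF^i=-c_i$. The improvement in (ii) needs only one revision of the premium.

\begin{theorem}[Extraction of the insurers' surplus]\label{thm:surplus}
Suppose either that all $\theta_i=0$, or that $a_i$ and $w_i$ do not depend on $i$. Then $G^i\ge0$ for all insurers in every follower equilibrium. There is $\hat\gamma$, depending only on the insurers' parameters, such that for $\gamma_0\ge\hat\gamma$,
\[
g^*=\min_{\mu\in[0,\infty)^N}k(1,\mu),
\]
and every sequence of equilibria with $T\to\infty$ and $G^0/T\to g^*$ satisfies $G^i/T\to0$ for all $i\ge1$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:surplus}. \end{proof}

\section{Stackelberg Mean Field Game}\label{sec:mf}

\subsection{Mean Field Formulation and Equilibrium Concept}

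From now on the insurers are identical, with parameters $(a,w,v,\gamma,\theta)$. Write
\[
\kappa=1-\theta,\qquad s^2=w^2+v^2,\qquad A=\frac{\kappa^2w^2+v^2}{2\gamma},\qquad m=p-a .
\]

\begin{assumption}\label{ass:mf}
$\theta<1$ and $\gamma_0\,\kappa^3w^2\ge\gamma\,(\kappa^2w^2+v^2)$.
\end{assumption}

In the mean field game, the premium process is progressively measurable for the filtration of $W^0$. A follower equilibrium is a retention process $q$ for the same filtration that is a best response, for a representative insurer with shocks $(W^0,W^1)$, to the population average that $q$ generates. The payoffs satisfy
\[
dR^0=cm\,dt+cw\,dW^0,\qquad dR^1=(A-\kappa cm)\,dt+\kappa qw\,dW^0+qv\,dW^1 .
\]
Let $\cV_T^{\MF}$ be the supremum of the reinsurer's gains in such equilibria.

\subsection{Leader's Optimization Problem and the Long-Run Value}

For $0<\mu\le1/\kappa$, put $\rho=1-\kappa\mu$ and
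\begin{align}
h(\mu)&=\frac1{2\gamma}\Big[\frac{\rho^2s^2}{\mu}+\mu v^2+\frac{\gamma_0\,\mu\,\kappa^2w^2}{\gamma_0+\gamma\mu}\Big],\label{eq:h}\\
H(\mu)&=h(\mu)-\frac1{2\gamma\mu}\min_{c\in[0,1]}\Big\{\rho^2s^2(1-c^2)+v^2\big(\mu(1-c)-\rho c\big)^2\Big\}.\label{eq:H}
\end{align}
Both functions are continuous. Taking $c=1$ gives $h\ge H\ge\rho^2w^2/(2\gamma\mu)$, so both tend to infinity as $\mu\downarrow0$. With $m_1=(\kappa w^2+v^2)/\gamma$, define
\[
g^{c,\MF}=\frac{m_1^2}{4m_1+2w^2/\gamma_0},\qquad g^{\MF}=\min_{(0,1/\kappa]}H,\qquad g^\infty=\min_{(0,1/\kappa]}h .
\]

\begin{theorem}[Mean field value]\label{thm:mf}
Under Assumption~\ref{ass:mf}, the best constant premium earns $Tg^{c,\MF}$ in the mean field game, and
\[
\sup_{T>0}\frac{\cV_T^{\MF}}T=\lim_{T\to\infty}\frac{\cV_T^{\MF}}T=g^{\MF}.
\]
Moreover $g^{c,\MF}<g^{\MF}<g^\infty$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:mf}. \end{proof}

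\section{Convergence of the Finite-Player Value}\label{sec:conv}

Let $\cV_T^N$ be the value of the game of Section~\ref{sec:finite} with $N$ identical insurers.

\begin{theorem}[Transition at the horizon $\log N$]\label{thm:log}
Let Assumption~\ref{ass:mf} hold, and let $N\to\infty$ and $T\to\infty$. Then
\[
\frac{\cV_T^N}{T}\longrightarrow
\begin{cases}
g^{\MF}&\text{if }T/\log N\to0,\\
g^\infty&\text{if }T/\log N\to\infty .
\end{cases}
\]
More precisely, there are $C,\varepsilon_0>0$ such that $\cV_T^N\le Tg^\infty$ for all $N$ and $T$, and
\begin{equation}\label{eq:short}
\cV_T^N\le Tg^{\MF}+C+CT\sqrt{T/\log N}\qquad\text{for }1\le T\le\varepsilon_0\log N .
\end{equation}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N\ge C_\varepsilon$ and all $T$,
\begin{equation}\label{eq:lower}
\cV_T^N\ge T(g^{\MF}-\varepsilon)-C_\varepsilon,\qquad \cV_T^N\ge T(g^\infty-\varepsilon)-C_\varepsilon\log N .
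\end{equation}
\end{theorem}

\begin{proof} See Appendix~\ref{app:log}. \end{proof}

The gap comes from the diagonal entries $Z^{ii}$, which measure how insurer $i$'s continuation gain reacts to its own shock. They vanish in the mean field game, and they are small on average when $T\ll\log N$. However, under the measure given by insurer $i$'s marginal utility without reinsurance, $W^i$ has a drift of order one and the other idiosyncratic shocks have almost none. After a time of order $\log N$, these $N$ measures concentrate on disjoint events. A price cut on the $i$th event is then, in effect, a rebate to insurer $i$ alone.

\section{Numerical Illustrations}\label{sec:num}

The table evaluates the formulas of Section~\ref{sec:mf} with $\gamma=1$. The first two rows use volatilities and risk tolerances from \cite{HK}. All rows satisfy Assumption~\ref{ass:mf}.
\[
\begin{array}{cccc|ccc}
w&v&\theta&\gamma_0&g^{c,\MF}&g^{\MF}&g^\infty\\\hline
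0.7&0.3&0&5&0.134&0.213&0.218\\
0.7&0.3&0.5&5&0.073&0.145&0.149\\
0.3&0.7&0&10&0.144&0.187&0.238
\end{array}
\]
In the second row, commitment roughly doubles the reinsurer's gain. In the third, where idiosyncratic risk dominates, the mean field game misses more than half of the benefit of commitment.

As $\gamma_0\to\infty$,
\[
g^{c,\MF}\to\frac{\kappa w^2+v^2}{4\gamma},\qquad g^\infty\to\frac{s\sqrt{\kappa^2s^2+\kappa^2w^2+v^2}-\kappa s^2}{\gamma}.
\]
The ratio of the second limit to the first is $4(\sqrt2-1)\approx1.66$ when $\theta=0$. It tends to $4s/v$ as $\theta\uparrow1$, so it can be arbitrarily large.

\section{Conclusion}\label{sec:concl}

We characterized what a reinsurer can achieve in the long run by committing to one common premium process. The answer is the static set \eqref{eq:W}, and no constant premium attains its best point. For identical insurers under Assumption~\ref{ass:mf}, the mean field game describes the long-run value only up to horizons of order $\log N$.

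We have not determined the exact value at a finite horizon, the behavior when $T$ is proportional to $\log N$, or the large-market limit for a continuum of types. Price caps and limited commitment would constrain the premiums used here and remain to be studied.

\appendix

\section{Proofs in Section~\ref{sec:finite}}

We use two standard facts \cite{Kaz}. If $\beta\in\mathrm{BMO}$, the stochastic exponential $\mathcal E(\int\beta\cdot dW)$ is the density of an equivalent probability measure. Under that measure, BMO processes remain BMO.

\subsection{Proof of Proposition~\ref{prop:follower}}\label{app:follower}

Let $q$ be any retention profile. Since $R^i$ has bounded coefficients, $M^i_t=\E_t[e^{-R^i_T/\gamma_i}]$ is a positive martingale with moments of all orders. Write $dM^i=-M^iu_i\cdot dW$, and set $Z^i=\gamma_iu_i-\Sigma^i(q)$ and
\[
Y^i_t=-\gamma_i\log M^i_t-R^i_t=-\gamma_i\log\E_t\big[e^{-(R^i_T-R^i_t)/\gamma_i}\big].
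\]
Then $Y^i$ is bounded, $Y^i_0=G^i$, and $dY^i=(\gamma_i|u_i|^2/2-b^i)\,dt+Z^i\cdot dW$. Localizing and taking conditional expectations shows that $u_i\in\mathrm{BMO}$.

Replacing $q_i$ by $q'$ changes $R^i_T$ by
\begin{equation}\label{eq:dev}
(1-\theta_i/N)\int_0^T(q'-q_i)\big((p-a_i)\,dt+\nu_i\cdot dW\big).
\end{equation}
Expected utility is concave in $q_i$. So $q_i$ is a best response if and only if \eqref{eq:dev} has nonpositive mean, for every $q'$, under the measure $Q^i$ with density $M^i_T/M^i_0$. Under $Q^i$ the process $W$ has drift $-u_i$, and the condition becomes
\[
\E^{Q^i}\int_0^T(q'-q_i)(p-a_i-\nu_i\cdot u_i)\,dt\le0\quad\text{for all }q'.
\]
This is equivalent to \eqref{eq:IC} almost everywhere, which proves (i).

For (ii), put $q=\hat q(p,Z)$. Then $e^{-(R^i+Y^i)/\gamma_i}$ is a multiple of $\mathcal E(-\int u_i\cdot dW)$ with $u_i$ bounded, so it equals $M^i$. Hence $q$ is an equilibrium with gain vector $Y_0$.

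Let $q'$ be another equilibrium, with processes $R'$, $Y'$, $Z'$. Put $\Delta Y=Y'-Y$ and $\Delta Z=Z'-Z$. Suppose that $\Delta Y_{t_1}=0$, as holds for $t_1=T$. For $t\le t_1$,
\[
\Delta Y^i_t=-\gamma_i\log\E_t\exp\big(-(R'^i_{t_1}+Y^i_{t_1}-R'^i_t-Y^i_t)/\gamma_i\big).
\]
The process $R'^i+Y^i$ has bounded coefficients, so $|\Delta Y_t|\le C(t_1-t)$. Since $Z$ is bounded, \eqref{eq:lip} gives $|F(p,Z')-F(p,Z)|\le C(|\Delta Z|+|\Delta Z|^2)$. For $t_1-t\le1/(4C^2)$, It\^o's formula yields
\[
\E|\Delta Y_t|^2+\E\int_t^{t_1}|\Delta Z|^2
\le2C\,\E\int_t^{t_1}|\Delta Y|\,(|\Delta Z|+|\Delta Z|^2)
\le\E\int_t^{t_1}\Big(\tfrac34|\Delta Z|^2+4C^2|\Delta Y|^2\Big).
\]
By Gronwall's lemma, $\Delta Y$ and $\Delta Z$ vanish on this interval. Finitely many such steps cover $[0,T]$, so $q'=q$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\lambda\ne0$ with $k(\lambda)<\infty$. Put $P_\lambda=I-\lambda\lambda^\top/|\lambda|^2$ and $\zeta=\lambda^\top Z$. The action $(p,P_\lambda Z)$ is balanced and $|Z-P_\lambda Z|=|\zeta|/|\lambda|$. By \eqref{eq:lip},
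\[
\lambda\cdot F(p,Z)\le k(\lambda)+\beta\cdot\zeta,\qquad\beta:=C(1+|Z|)\,\frac{\zeta}{|\zeta|}\,1_{\{\zeta\ne0\}}\in\mathrm{BMO}.
\]
Under the measure with density $\mathcal E(\int\beta\cdot dW)$, the bounded process $\lambda\cdot Y_t+tk(\lambda)$ is therefore a submartingale. Its terminal value is $Tk(\lambda)$. \qed

\subsection{Proof of Proposition~\ref{prop:construct}}\label{app:construct}

The first lemma holds for any driver $F$ with values in $\R^n$ that is locally Lipschitz in $Z$, whatever the dimension of $W$. The exponential potential in its proof is familiar from prediction theory \cite{CL}.

\begin{lemma}[Tracking]\label{lem:track}
If $y\in\R^n$ is $(\delta,M)$-enforceable, there is a bounded progressively measurable action process $(p,Z)$ such that
\[
D_t=\int_0^t\big(y-F(p,Z)\big)\,dt'+\int_0^tZ\,dW
\]
satisfies $\|D_t\|_\infty\le(2M^2/\delta)\log(4n)$ for all $t\ge0$, almost surely.
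\end{lemma}

\begin{proof}
Let $\sigma=\delta/(2M^2)$, $\Phi(x)=\sum_i\cosh(\sigma x_i)$ and $\lambda(x)=(\sinh(\sigma x_i))_i$. It suffices to keep $D$ in the compact set $K=\{\Phi\le2n\}$.

If $\Phi(x)=2n$, then $\|\lambda(x)\|_1\ge\Phi(x)-n=n$. Let $(p_x,Z_x)$ be the action that enforceability provides for $\lambda(x)$, and consider the feedback rule $x'\mapsto(p_x,P_{\lambda(x')}Z_x)$ for $x'\ne0$. Under this rule $\Phi(D)$ has no martingale part. Its drift at $x'=x$ is
\[
\sigma\lambda(x)\cdot\big(y-F(p_x,Z_x)\big)+\frac{\sigma^2}2\sum_i\cosh(\sigma x_i)|Z_x^i|^2\le-\sigma\delta n+\sigma^2M^2n<0 .
\]
The drift remains negative on an open neighborhood $O_x$ of $x$ that does not contain $0$. On the open set $\{\Phi<2n\}$, use the action $(0,0)$.

Finitely many of these open sets cover $K$. Choose $\varepsilon>0$ such that every closed $\varepsilon$-ball centered in $K$ lies in one of them. Starting from $D_0=0$, select the first set that contains the ball around the current point, apply its rule until $D$ reaches the boundary of the ball, and repeat. Each rule gives Lipschitz coefficients on the ball, so each step has a strong solution. Each step keeps $D$ in $K$. The coefficients are uniformly bounded and each step moves $D$ by $\varepsilon$, so the switching times cannot accumulate.
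\end{proof}

\begin{lemma}[Settlement]\label{lem:settle}
Let $r>0$ and $L=1+r/\min_i|f_i|$. There is $T_0\le C(L+\log(N+1))$ with the following property. For each $x$ with $\|x\|_\infty\le r$, there is a premium process for which \eqref{eq:bsde} on $[0,T_0]$ has a solution with $Y_0=Lf+x$. The processes $(p,Z)$ are bounded uniformly in $x$ and depend measurably on $x$. The constant $C$ depends only on the bounds for $d$, the $|f_i|$ and the $\gamma_i$.
\end{lemma}

\begin{proof}
Fix $\tau>0$. For $i=0,\dots,N$, let $\ell_i=-u_i^\circ\cdot W_\tau-\tau|u_i^\circ|^2/2$, let $\mathbb P_i$ have density $e^{\ell_i}$, and put
\[
\chi_i=\Pi\big(\min_{j\ne i}(\ell_i-\ell_j)\big).
\]
These are Lipschitz functions of $W_\tau$, and at most one of them is nonzero at any point. By Markov's inequality,
\[
\mathbb P_i(\chi_i<1)\le\sum_{j\ne i}e^{1/2}\,\E\big[e^{(\ell_i+\ell_j)/2}\big]\le2Ne^{-\tau d^2/8}=:\epsilon .
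\]

For $\alpha\in[0,2L]^{N+1}$ put $\psi=\sum_i\alpha_i\chi_i\in[0,2L]$, and let $T_0=\tau+2L$. Charge $p_\circ$ on $(\tau,\tau+\psi]$ and a prohibitive premium afterwards. Then $Y_t=(\tau+\psi-t)^+f$ and $Z=0$ solve \eqref{eq:bsde} on $[\tau,T_0]$. On $[0,\tau]$ set
\[
Y^i_t=-\gamma_i\log\E^{\mathbb P_i}_t\big[e^{-f_i\psi/\gamma_i}\big].
\]
This is a function of $(t,W_t)$, smooth for $t<\tau$ and Lipschitz in $W_t$ uniformly in $(t,\alpha)$. Its gradient $Z^i$ is therefore uniformly bounded. By It\^o's formula, $Y^i$ has drift $u_i^\circ\cdot Z^i+|Z^i|^2/(2\gamma_i)$. By \eqref{eq:notrade}, $(Y,Z)$ solves \eqref{eq:bsde} on $[0,\tau]$ under a prohibitive constant premium.

It remains to choose $\alpha$. The map $\Psi(\alpha)=(Y_0^i/f_i)_i$ is continuous. Since $\psi=\alpha_i$ on $\{\chi_i=1\}$,
\[
1-\epsilon\le e^{-(Y_0^i-\alpha_if_i)/\gamma_i}\le1+\epsilon\,e^{2L|f_i|/\gamma_i}.
\]
Thus $\|\Psi(\alpha)-\alpha\|_\infty\le1$ if $\tau$ is a large enough multiple of $L+\log(N+1)$. The target $\alpha^x=(L+x_i/f_i)_i$ lies in $[1,2L-1]^{N+1}$. So $\alpha\mapsto\alpha^x+\alpha-\Psi(\alpha)$ maps $[0,2L]^{N+1}$ into itself, and Brouwer's theorem gives $\alpha$ with $\Psi(\alpha)=\alpha^x$. A continuous map on a compact metric space has a Borel right inverse on its image, which makes the choice measurable.
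\end{proof}

To prove the proposition, apply Lemma~\ref{lem:track} with $n=N+1$, and Lemma~\ref{lem:settle} with $r=(2M^2/\delta)\log(4n)$. For $T\ge T_0$ put
\[
Y_t=(T-T_0-t)\,y+Lf+D_t,\qquad 0\le t\le T-T_0 .
\]
This process has the dynamics \eqref{eq:bsde}. From time $T-T_0$ on, use Lemma~\ref{lem:settle} with $x=D_{T-T_0}$ and the subsequent increments of $W$. We obtain a solution on $[0,T]$ with bounded $(p,Z)$ and $Y_0=(T-T_0)y+Lf$. Proposition~\ref{prop:follower}(ii) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The set $\cW$ is closed and convex. If $Z^i=0$, then $u_i$ is bounded, and \eqref{eq:pay} bounds $F^i$ from below. So $k(-e_i)<\infty$ for $i=0,\dots,N$. Also by \eqref{eq:pay},
\begin{equation}\label{eq:sum}
\sum_{i=0}^NF^i\le C+\sum_{j=1}^N\Big(C|u_j|-\frac{\gamma_j}2|u_j|^2\Big)\le C',
\end{equation}
where $C'$ does not depend on $\gamma_0$. Hence $\cW$ is compact. By Lemma~\ref{lem:settle}, $\mathcal K_{T_0}$ contains a cube, and $\mathcal K_{T_0}\subset T_0\cW$. So $\cW$ has nonempty interior.

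For $\lambda\ne0$ we have $k(\lambda)=\sup_{p,Z}\lambda\cdot F(p,P_\lambda Z)$. In particular $k$ is lower semicontinuous away from $0$. If $y$ is an interior point, then $k(\lambda)>\lambda\cdot y$ for all $\lambda\ne0$. The open sets $\{\lambda:\lambda\cdot(F(p,P_\lambda Z)-y)>0\}$, indexed by $(p,Z)$, therefore cover the sphere $\|\lambda\|_1=1$. A finite subcover shows that $y$ is $(\delta,M)$-enforceable for some $\delta$ and $M$, by actions from a bounded set. Proposition~\ref{prop:construct} gives the required premiums.

Finally, $\cW$ has arbitrarily fine finite nets of interior points. Together with Proposition~\ref{prop:upper}, this gives the remaining assertions. \qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

Let $p^*$ be an optimal constant premium and $y^*=F(p^*,0)$. In this proof, $q_j$, $c_j$ and $u_j$ denote the values at $(p^*,0)$.

\medskip\noindent\emph{Part (i).} For $\mu\in\R^N$ let $\phi(\mu)=k(1,\mu)-(1,\mu)\cdot y^*\ge0$. It suffices to show that $\phi\ge\varepsilon$ for some $\varepsilon>0$. Indeed, $y^*+\varepsilon e_0$ then satisfies the constraints in \eqref{eq:W} with $\lambda_0>0$, and it satisfies the others because $y^*$ does.

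Suppose that $\phi(\mu^n)\to0$. Passing to a subsequence, assume that each $\mu_j^n$ converges in $[-\infty,\infty]$, and call $j$ \emph{active} if the limit is nonzero. The action with $Z^0=0$ and $Z^j=\gamma_jp\,\nu_j/|\nu_j|^2$ induces full cession for every $p$, so $k(e_0)=\infty$. By lower semicontinuity, some index is active.

Let $i$ be active and $z\perp\nu_i$. Take the premium $p^*$, $Z^0=-z$, $Z^i=z/\mu_i^n$, and all other rows zero. This action is balanced and leaves $\hat q$ unchanged. Hence, for large $n$,
\begin{equation}\label{eq:pert}
\phi(\mu^n)\ge z\cdot(u_0-u_i)-C|z|^2 .
\end{equation}
It follows that $u_0-u_i$ is a multiple of $\nu_i$. For $j\notin\{0,i\}$, its $j$th coordinate is $v_j(c_j/\gamma_0+\theta_iq_j/\gamma_i)/N$. So $c_j=0$ for all insurers $j\ne i$, and $\theta_i=0$ if $N\ge2$. If also $c_i=0$, a prohibitive premium gives \eqref{eq:pert} for all $z$, which contradicts $u_0^\circ\ne u_i^\circ$. Thus $i$ is the only insurer that cedes, and therefore the only active index.

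Drop the index $i$, and put $\kappa=1-\theta_i>0$ and $m=p^*-a$. While the others fully retain, this insurer has drift $A_i-\kappa cm$ and volatility $\kappa q\nu$. From $g^c\ge0$ we get $m>0$, so $0<c<1$ and $m=\nu\cdot u$. Raising the premium leaves the others at full retention. The right derivative of $F^0(\cdot,0)$ at $p^*$ is thus
\[
\frac1N\Big[c-\frac{\gamma}{\kappa|\nu|^2}\,\nu\cdot(u-u_0)\Big]\le0,
\qquad\text{so}\qquad \nu\cdot(u-u_0)>0 .
\]
For insurers $j\ne i$, fix $Z^j$ to be a large negative multiple of $\nu_j$. This keeps them at full retention for all $(p,Z^i)$ near $(p^*,0)$. Since $\mu_j^n\to0$, they contribute $o(1)$ to the score and to the balancing row $Z^0$.

If $|\mu_i^n|\to\infty$, take $p^*$ and $Z^i=z/\mu_i^n$ with $z$ arbitrary. By the envelope theorem, $F^i$ has gradient $-u$ in $Z^i$. In the limit we get $0\ge z\cdot(u_0-u)-|z|^2/(2\gamma_0)$ for all $z$. This forces $u=u_0$, a contradiction.

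If $\mu_i^n\to\mu\in\R\setminus\{0\}$, take $p=a+\nu\cdot u'$ and $Z^i=\gamma u'-\kappa(1-c')\nu$, with $(c',u')$ near $(c,u)$. This induces the cession $c'$. With $\rho=1/N-\kappa\mu$, the limiting score is a constant plus
\[
\rho c'\,\nu\cdot u'-\frac{\mu\gamma}2|u'|^2-\frac1{2\gamma_0}\big|\rho c'\nu+\mu\kappa\nu-\mu\gamma u'\big|^2 .
\]
Since $\phi(\mu^n)\to0$, it has a local maximum at $(c,u)$. The first-order conditions are $\rho\,\nu\cdot(u-u_0)=0$ and $\rho c\nu=\mu\gamma(u-u_0)$. They give $\rho=0$ and then $u=u_0$, again a contradiction.

\medskip\noindent\emph{Part (ii).} At $Z=0$, the arguments of $\Pi$ in \eqref{eq:fp} increase strictly with $p$. Since $p^*$ is not a threshold, none of them equals $0$ or $1$ there. So $\hat q$ is affine and $F$ is polynomial near $(p^*,0)$. Locally, $\hat q$ depends only on the numbers $\gamma_ip-\nu_i\cdot Z^i$ of the partially retaining insurers. Hence $\nabla_{Z^i}F^0=\beta_i\nu_i$ for $i\ge1$, with $\beta_i=0$ unless $i$ retains partially. Since $g^c\ge0>F^0(0,0)$, we have $p^*>0$, and so
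\[
0=\partial_pF^0=\bar c-\sum_{i\ge1}\gamma_i\beta_i .
\]
Thus some $\beta_i\ne0$. The $\nu_i$ are linearly independent, so $\xi:=\sum_{i\ge1}\beta_i\,\partial_pF^i\,\nu_i\ne0$.

Charge $p^*$ on $[0,\tau]$ and $p^\varepsilon=p^*+\varepsilon\sin(\xi\cdot W_\tau)$ on $(\tau,T]$. After time $\tau$, \eqref{eq:bsde} is solved with $Z=0$. Before $\tau$, write $Y=(T-t)y^*+\varepsilon\tilde Y$ and $Z=\varepsilon\tilde Z$. Then $(\tilde Y,\tilde Z)$ must solve the BSDE with driver $(F(p^*,\varepsilon\tilde Z)-y^*)/\varepsilon$ and terminal value $(T-\tau)(F(p^\varepsilon,0)-y^*)/\varepsilon$.

Modify $F(p^*,\cdot)$ outside a small ball so that it is smooth with bounded derivatives. The driver and the terminal function then have first derivatives bounded uniformly in $\varepsilon$. By the Lipschitz theory \cite[Sections 2 and 5]{EPQ}, a solution exists, it is stable under convergence of the data, and $\tilde Z_t$ is the Malliavin derivative $D_t\tilde Y_t$. The Malliavin derivatives solve linear BSDEs with bounded data, so $\tilde Z$ is bounded uniformly in $\varepsilon$. For small $\varepsilon$ the modification is therefore never used, and Proposition~\ref{prop:follower}(ii) applies.

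As $\varepsilon\to0$, $\tilde Y_0$ converges to the initial value of the linearized BSDE. Define the matrix $B$ by $Bx=\partial_ZF(p^*,0)[x\xi^\top]$. Substitution shows that the linearized BSDE is solved by
\[
(T-\tau)\,e^{-|\xi|^2(\tau-t)/2}\,\operatorname{Im}\big(e^{\mathrm i\,\xi\cdot W_t}e^{\mathrm i(\tau-t)B}\big)\,\partial_pF .
\]
Since $(B\,\partial_pF)_0=|\xi|^2$, its zeroth component at $t=0$ is $T\tau|\xi|^2+o(\tau)$. Choosing first $\tau$ and then $\varepsilon$ small gives $G^0>Tg^c$. \qed

\subsection{Proof of Theorem~\ref{thm:surplus}}\label{app:surplus}

We first show that
\begin{equation}\label{eq:IR}
Z^i=0\quad\Longrightarrow\quad F^i(p,Z)\ge0\qquad(i\ge1).
\end{equation}
Given the other retentions, insurer $i$ could choose $c_i=\frac{\theta_i}{N-\theta_i}\sum_{j\ne i}c_j\in[0,1]$, which makes $c_i=\theta_i\bar c$. Under either hypothesis, this gives $b^i=A_i$ and the same zeroth coordinate of $\Sigma^i$ as at $q=\mathbf 1$. The other coordinates are no larger in absolute value than at $q=\mathbf 1$. So $b^i-|\Sigma^i|^2/(2\gamma_i)\ge0$, and \eqref{eq:IR} follows because $\hat q_i$ maximizes this expression. Thus $k(-e_i)=0$, and $G^i\ge0$ by Proposition~\ref{prop:upper}.

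The action $(\min_ja_j,0)$ gives $F^i\ge A_i>0$ for all insurers. So $k(1,\mu)\to\infty$ as $|\mu|\to\infty$ in $[0,\infty)^N$. By lower semicontinuity, the minimum $\underline g$ over this orthant is attained at some $\mu^*$. By \eqref{eq:sum}, $0\le\underline g\le C'$.

If $\mu_i^*=0$, the row $Z^i$ is unconstrained. With the other rows zero and $p$ large, it can be chosen so that $i$ fully cedes while the others fully retain. The score then tends to infinity with $p$, which is impossible. So all $\mu_i^*>0$.

Now suppose that some $\mu_i<0$. Use a prohibitive premium with $Z^0=\gamma_0u_i^\circ$, $Z^i=-Z^0/\mu_i$ and the other rows zero. By \eqref{eq:notrade},
\begin{equation}\label{eq:neg}
k(1,\mu)\ge\gamma_0|u_i^\circ|^2/2 .
\end{equation}
This is at least $\underline g$ if $\gamma_0\ge\hat\gamma:=2C'/\min_{i\ge1}|u_i^\circ|^2$. Since $k\ge0$ covers the case $\lambda_0\le0$, we get $\underline g\,e_0\in\cW$, so $g^*\ge\underline g$. On the other hand, Proposition~\ref{prop:upper} gives $G^0+\sum_i\mu_i^*G^i\le T\underline g$. Both conclusions follow. \qed

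\section{Proofs in Section~\ref{sec:mf}}\label{app:mf}

If $p$ and $q$ are adapted to $W^0$, then so are the continuation gains. Their volatilities are thus scalars $z=(z_0,z_1)$. A unilateral deviation changes $R^1_T$ by \eqref{eq:dev} without the factor $1-\theta_i/N$. The proofs of Propositions~\ref{prop:follower} and~\ref{prop:upper} therefore apply, with $q=\Pi\big((\gamma m-wz_1)/(\kappa w^2+v^2)\big)$ and the driver
\[
F^{\MF}(p,z)=\Big(cm-\frac{(cw+z_0)^2}{2\gamma_0},\ \ A-\kappa cm-\frac{(\kappa qw+z_1)^2+q^2v^2}{2\gamma}\Big).
\]
Define $k^{\MF}$ and $\cW^{\MF}$ from this driver as in \eqref{eq:W}.

\medskip\noindent\emph{Step 1: the score.} Put $\gamma\alpha=\kappa qw+z_1$ and $\gamma\beta=qv$. The incentive condition is \eqref{eq:IC} with $w\alpha+v\beta$ in place of $\nu_i\cdot u_i$. For weights $(1,\mu)$ and $\rho=1-\kappa\mu$, a balanced action has score
\[
\mathcal S(\mu;m,c,\alpha,\beta)=\rho cm+\mu A-\frac{\gamma\mu}2(\alpha^2+\beta^2)-\frac{\big(\rho cw+\mu(\kappa w-\gamma\alpha)\big)^2}{2\gamma_0}.
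\]
Let $0<\mu\le1/\kappa$ and $\tilde\alpha=\alpha-\rho cw/(\gamma\mu)$. The last numerator equals $\mu^2(\kappa w-\gamma\tilde\alpha)^2$. Completing squares gives
\begin{gather}
\rho c(w\alpha+v\beta)-\frac{\gamma\mu}2(\alpha^2+\beta^2)=\frac{\rho^2c^2s^2-(\gamma\mu\beta-\rho cv)^2}{2\gamma\mu}-\frac{\gamma\mu}2\tilde\alpha^2,\label{eq:sq1}\\
\frac{\gamma\mu}2\tilde\alpha^2+\frac{\mu^2(\kappa w-\gamma\tilde\alpha)^2}{2\gamma_0}\ge\frac{\mu^2\kappa^2w^2}{2(\gamma_0+\gamma\mu)} .\label{eq:sq2}
\end{gather}
Since $cm\le c(w\alpha+v\beta)$, we obtain
\begin{equation}\label{eq:S}
\mathcal S\le h(\mu)-\frac{\rho^2s^2(1-c^2)+(\gamma\mu\beta-\rho cv)^2}{2\gamma\mu}.
\end{equation}
For any $c\in[0,1]$ and $\beta\ge0$, equality holds when $\tilde\alpha=\mu\kappa w/(\gamma_0+\gamma\mu)$ and $m=w\alpha+v\beta>0$. Inserting $\gamma\beta=(1-c)v$ gives $k^{\MF}(1,\mu)=H(\mu)$.

For $\mu\ge1/\kappa$, take $m=0$, $c=1$, $\beta=0$ and $\mu\alpha=w/(\kappa\gamma_0+\gamma)$. This satisfies the incentive condition. The score equals $h(1/\kappa)$ at $\mu=1/\kappa$, and it increases with $\mu$ because $\mu\alpha$ is fixed. Thus
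\begin{equation}\label{eq:largemu}
\mathcal S(\mu;0,1,\alpha,0)\ge h(1/\kappa)\ge g^\infty\qquad(\mu\ge1/\kappa).
\end{equation}
As before, $k^{\MF}(1,0)=\infty$. For $\mu<0$, the argument for \eqref{eq:neg} gives $k^{\MF}(1,\mu)\ge\gamma_0\kappa^2w^2/(2\gamma^2)$. By Assumption~\ref{ass:mf},
\begin{equation}\label{eq:tol}
\frac{\gamma_0\kappa^2w^2}{2\gamma^2}\ge\frac A\kappa\ge h(1/\kappa)\ge g^\infty .
\end{equation}
Hence $(g^{\MF},0)\in\cW^{\MF}$.

\medskip\noindent\emph{Step 2: upper bound and strict inequalities.} If $z_1=0$ and $0\le m\le m_1$, then $q=m/m_1$. Since $\kappa m_1\le2A$, the insurer's driver satisfies
\[
A(1-q^2)-\kappa cqm_1\ge Ac^2 .
\]
It is also nonnegative for $m$ outside this interval. So $G^1\ge0$ in every equilibrium. Proposition~\ref{prop:upper}, at a minimizer $\mu$ of $H$, then gives $\cV_T^{\MF}\le Tg^{\MF}$.

A constant premium with $0\le m\le m_1$ earns $c(1-c)m_1-c^2w^2/(2\gamma_0)$ per unit time, and other constant premiums earn at most $0$. The maximum is $g^{c,\MF}$. At the maximizer $p^c$ we have $c>0$, so both components of $F^{\MF}(p^c,0)$ are positive. Therefore
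\[
g^{\MF}=k^{\MF}(1,\mu)\ge(1,\mu)\cdot F^{\MF}(p^c,0)>g^{c,\MF}.
\]
Since $h'(1/\kappa)>0$, every minimizer of $h$ has $\rho>0$. There the two terms in braces in \eqref{eq:H} cannot vanish together. So $g^{\MF}<g^\infty$.

\medskip\noindent\emph{Step 3: lower bound.} We treat large finite $N$ at the same time. Restricting the $N$-player driver to $Z^0=z_0e_0$ and $Z^1=\dots=Z^N=z_1e_0$ makes $F^1=\dots=F^N$. This gives a two-dimensional driver, which converges locally uniformly to $F^{\MF}$ as $N\to\infty$.

The set $\cW^{\MF}$ contains the triangle with vertices $0$, $F^{\MF}(p^c,0)$ and $(g^{\MF},0)$. So it has an interior point $y$ with $y_0>g^{\MF}-\varepsilon$. As in Appendix~\ref{app:main}, $y$ is enforceable by actions from a bounded set. It is therefore enforceable for the restricted drivers with $N$ large, with constants independent of $N$. Lemma~\ref{lem:track} with $n=2$ gives a uniformly bounded process $D$.

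For each of these drivers, let $f$ and $f'$ be its values at $(a,0)$ and $(p^c,0)$. In the mean field case these vectors have signs $(-,+)$ and $(+,+)$, so they are linearly independent, uniformly for large $N$. Thus there is a constant $L$ such that $D_{T-4L}=t_1f+t_2f'$ with $|t_1|,|t_2|\le L$. From time $T-4L$ on, charge $a$ for a time $L+t_1$, then $p^c$ for a time $L+t_2$, and then a prohibitive premium. As in Appendix~\ref{app:construct}, the gain vector is $(T-4L)y+L(f+f')$.

Since values are nonnegative, horizons $T<4L$ are covered by enlarging the constant. This proves Theorem~\ref{thm:mf} and the first inequality in \eqref{eq:lower}. \qed

\section{Proofs in Section~\ref{sec:conv}}\label{app:log}

The two limits in Theorem~\ref{thm:log} follow from the four bounds, one of which was proved above. Below, constants do not depend on $N$, $T$ or the premium process. All $A_i$ equal the same number $A^N$, with $A-C/N\le A^N\le A$. The implication \eqref{eq:IR} holds.

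\subsection{The upper bound for all horizons}

Fix $\mu\in(0,1/\kappa]$ and the weights $(1,\mu/N,\dots,\mu/N)$. Balance means $Z^0=-\mu\bar Z$, and the score is
\[
F^0+\mu\bar F=\rho\,\bar c\,m+\mu A^N-\frac{\gamma\mu}2\overline{|u|^2}-\frac{\gamma_0}2|u_0|^2 .
\]
Let $\alpha_j$ and $\beta_j$ be the zeroth and $j$th coordinates of $u_j$, and put $\tilde\alpha_j=\alpha_j-\rho c_jw/(\gamma\mu)$. The zeroth coordinate of $\gamma_0u_0$ is the average of $\mu(\kappa w-\gamma\tilde\alpha_j)$. Discard all other coordinates, apply \eqref{eq:pay} and \eqref{eq:sq1} to each $j$, and then apply Jensen's inequality and \eqref{eq:sq2} to the average of the $\tilde\alpha_j$. This gives
\[
F^0+\mu\bar F\le h(\mu)-\frac1{2\gamma\mu N}\sum_{j=1}^N\Big\{\rho^2s^2(1-c_j^2)+(\gamma\mu\beta_j-\rho c_jv)^2\Big\}.
\]
Since $G^j\ge0$, Proposition~\ref{prop:upper} yields $\cV_T^N\le Tg^\infty$.

Put $\tilde Z^j=Z^j-\theta\,\overline{q\nu}$, and let $\omega_j$ be its $j$th coordinate. Then $\gamma\beta_j=q_jv+\omega_j$. Expanding the square and using \eqref{eq:H}, we also obtain
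\begin{equation}\label{eq:omega}
F^0+\mu\bar F\le H(\mu)+C_\mu\,\overline{|\omega|}.
\end{equation}

\subsection{The lower bound for long horizons}

Let $\cW_M$ be the convex set of those $y$ for which every $\lambda$ admits a balanced action with $\max_i|Z^i|\le M$ and score at least $\lambda\cdot y$. Fix a small $\varepsilon>0$. We show that there are $M$ and $\eta>0$ such that, for all large $N$,
\begin{equation}\label{eq:two}
[0,\eta]^{N+1}\subset\cW_M\qquad\text{and}\qquad(g^\infty-\varepsilon)e_0\in\cW_M .
\end{equation}
By convexity, $\cW_M$ then contains the cube $(1-\varepsilon)(g^\infty-\varepsilon)e_0+[0,\varepsilon\eta]^{N+1}$, whose center is $(\varepsilon\eta/2,M)$-enforceable. With $p_\circ=a$, the numbers $|f_i|$ and $d$ are bounded above and away from zero, uniformly in $N$. Proposition~\ref{prop:construct} then gives the second inequality in \eqref{eq:lower}, after renaming $\varepsilon$.

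\medskip\noindent\emph{The first part of \eqref{eq:two}.} Let $\|\lambda\|_1=1$. We need a score of at least $\eta\sum_i\lambda_i^+$. Put $\pi_i=|\lambda_i|$, $u^\pi=\sum_i\pi_iu_i^\circ$ and $\underline\gamma=\min(\gamma,\gamma_0)$. Use a prohibitive premium and $Z^i=-\underline\gamma\operatorname{sgn}(\lambda_i)(u_i^\circ-u^\pi)$. This action is balanced. By \eqref{eq:notrade}, its score is at least
\[
\frac{\underline\gamma}2\sum_i\pi_i|u_i^\circ-u^\pi|^2=\frac{\underline\gamma}4\sum_{i,j}\pi_i\pi_j|u_i^\circ-u_j^\circ|^2\ge\frac{\underline\gamma\,d^2}4\big(1-\max_i\pi_i\big).
\]
This suffices if the maximum is attained at a negative weight, or if it stays away from $1$. In the remaining case one positive weight is close to $1$. Then the action $(p^c,0)$ suffices, since for large $N$ all $F^i(p^c,0)$ lie between two positive constants.

\medskip\noindent\emph{The second part of \eqref{eq:two}.} For $\lambda_0\le0$, use a prohibitive premium and $Z=0$. So let $\lambda_0=1$, and suppose first that all $\lambda_i\ge0$. There is a constant $\Lambda$ such that the action $(a,0)$ has score at least $g^\infty$ whenever $\sum_{i\ge1}\lambda_i\ge\Lambda$. Assume that this sum is below $\Lambda$. Let
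\[
\mathcal B=\{i\ge1:\lambda_i>N^{-1/2}\},\qquad\mu=\sum_{j\ge1,\ j\notin\mathcal B}\lambda_j ,
\]
so that $|\mathcal B|\le\Lambda\sqrt N$. We can choose $(m,\alpha,\beta)$, from a bounded set independent of $\mu\in[0,\Lambda]$, such that
\[
0\le m\le w\alpha+v\beta,\qquad\mathcal S(\mu;m,1,\alpha,\beta)\ge g^\infty .
\]
For $\mu$ near $0$, take one fixed triple with $m$ large. For $\mu\ge1/\kappa$, use \eqref{eq:largemu}. In between, use the equality case of \eqref{eq:S} with $c=1$ and $\beta=\rho v/(\gamma\mu)$.

Set $p=a+m$, $Z^i=0$ for $i\in\mathcal B$, and
\[
Z^j=\gamma(\alpha e_0+\beta e_j)+\frac{|\mathcal B|}Nwe_0\quad(j\ge1,\ j\notin\mathcal B),\qquad Z^0=-\sum_{j\ge1}\lambda_jZ^j .
\]
For $V\in[0,w|\mathcal B|/N]$, formula \eqref{eq:fp} gives $q_j=0$ for all $j\notin\mathcal B$. The fixed-point map therefore preserves this interval, and these insurers fully cede. For them,
\[
F^j=A-\kappa m-\frac\gamma2(\alpha^2+\beta^2)+O(N^{-1/2}).
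\]
The squares of their weights sum to at most $\Lambda N^{-1/2}$, so $Z^0=-\mu\gamma\alpha e_0+O(N^{-1/4})$ and
\[
F^0=m-\frac{(w-\mu\gamma\alpha)^2}{2\gamma_0}+O(N^{-1/4}).
\]
By \eqref{eq:IR}, $F^i\ge0$ for $i\in\mathcal B$. The score is thus at least $g^\infty-O(N^{-1/4})$. For nonnegative weights, all the $|Z^i|$ and $|F^i|$ used so far are bounded by one constant.

Now allow negative weights, of total mass $\mu_-$. Suppose that $\mu_-<\varepsilon_1$. Use the action for $\lambda^+$, and adjust $Z^0$ to restore balance. The score falls by at most $C\varepsilon_1$, and we fix $\varepsilon_1$ so that this is below $\varepsilon/2$. If $\mu_-\ge\varepsilon_1$, use a prohibitive premium. Put $Z^i=\gamma_0u_i^\circ/\mu_-$ when $\lambda_i<0$, $Z^i=0$ for the other insurers, and $Z^0=-\sum_{i\ge1}\lambda_iZ^i$. Then $|Z^0|\le\gamma_0|u_1^\circ|$, and by \eqref{eq:notrade} the score is at least $\gamma_0|u_1^\circ|^2/2$. Since $|u_1^\circ|\ge\kappa w/\gamma$, this is at least $g^\infty$ by \eqref{eq:tol}. This proves \eqref{eq:two}.

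\subsection{The upper bound for short horizons}

Fix a follower equilibrium with $T\ge1$, and let $(Y,Z)$ be as in Proposition~\ref{prop:follower}(i). In view of \eqref{eq:omega}, we must control $I=\int_0^T\overline{|\omega|}\,dt$. We do so by comparing each insurer with an auxiliary insurer whose own shock does not affect the premium.

\medskip\noindent\emph{Step 1: the auxiliary insurer.} We have $F^i+\frac\theta\kappa\bar F\le A^N/\kappa-c_im\le C$. Proposition~\ref{prop:upper} and \eqref{eq:IR} therefore give $0\le Y^i\le CT$ for all insurers.

Let $\varphi(x)=\max_{q\in[0,1]}\{qx-q^2s^2/(2\gamma)\}$, a nondecreasing $1$-Lipschitz function. Since $\gamma u_i=q_i\nu_i+\tilde Z^i$, condition \eqref{eq:IC} gives
\[
F^i=A^N+(\theta\bar c-1)m+\varphi\big(m-\nu_i\cdot\tilde Z^i/\gamma\big)-|\tilde Z^i|^2/(2\gamma).
\]
Let $(Y^*,Z^*)$ solve the scalar BSDE with terminal value $0$ and driver
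\[
F^*=A^N+(\theta\bar c-1)m+\varphi\big(m-w\tilde Z^{*0}/\gamma\big)-|\tilde Z^*|^2/(2\gamma),\qquad\tilde Z^*=Z^*-\theta\,\overline{q\nu},
\]
where $m$ and $q$ are the given equilibrium processes. The driver is continuous in $Z^*$ and of quadratic growth, so a solution with bounded $Y^*$ exists \cite{Kob}. Since $m\ge-a$, the difference $\varphi(m)-m$ is bounded, and
\begin{equation}\label{eq:Fstar}
\big|F^*-\theta\bar cm+|\tilde Z^*|^2/(2\gamma)\big|\le C(1+|\tilde Z^*|).
\end{equation}
As in Appendix~\ref{app:follower}, it follows that $Z^*\in\mathrm{BMO}$.

We claim that $|Y^*|\le CT$. By \eqref{eq:Fstar}, $-F^*\le C(1+|Z^*|^2)$. So $e^{-2C(Y^*_t-Ct)}$ is a submartingale, and $Y^*\ge-CT$. For the upper bound, combine $F^*\le\theta\bar cm+C$ with $0\le\bar Y_t\le\E_t\int_t^T(A^N-\kappa\bar cm)\,dt'$.

\medskip\noindent\emph{Step 2: $I$ is small under the auxiliary insurer's measure.} Let $Q^*$ have density $\mathcal E(-\int\tilde Z^*\cdot dW/\gamma)$, with expectation $\E^*$ and Brownian motion $W^*$. By \eqref{eq:Fstar}, the drift of $Y^*$ under $Q^*$ is at most $C-|\tilde Z^*|^2/(4\gamma)$. Hence $\E^*\int_0^T|\tilde Z^*|^2\,dt\le CT$.

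Put $\Delta^i=Z^i-Z^*$ and $U=e^{-(Y^i-Y^*)/\gamma}$. Then $e^{-CT}\le U\le e^{CT}$ and $U_T=1$. Let $\varphi'_t\in[0,1]$ be the difference quotient of $\varphi$ between its arguments in $F^i$ and $F^*$. The quadratic terms cancel in It\^o's formula, leaving
\[
dU=-\frac U\gamma\Big[\frac{\varphi'_t}\gamma\big(\nu_i\cdot\Delta^i+v\tilde Z^{*i}\big)\,dt+\Delta^i\cdot dW^*\Big].
\]
With $\zeta=-U\Delta^i/\gamma$, the drift of $U$ is bounded in absolute value by $C|\zeta|+e^{CT}|\tilde Z^{*i}|$. It\^o's formula for $e^{Kt}(U-1)^2$, with $K$ a large constant, gives $\E^*\int|\zeta|^2\le e^{CT}\,\E^*\int|\tilde Z^{*i}|^2$. Since $|\omega_i|\le|\Delta^i|+|\tilde Z^{*i}|$, the same bound holds for $\E^*\int\omega_i^2$, with a larger $C$.

Average over $i$ and use $\sum_i|\tilde Z^{*i}|^2\le|\tilde Z^*|^2$. For $\varepsilon_0$ small and $T\le\varepsilon_0\log N$, we get
\begin{equation}\label{eq:rare}
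Q^*(I>1)\le\E^*[I^2]\le e^{CT}/N\le N^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: change to the reinsurer's measure.} Let $\mu$ minimize $H$, put $\xi=\Sigma^0(q)-\mu\bar Z$, and let $Q$ have density $\mathcal E(-\int\xi\cdot dW/\gamma_0)$. Write $\mathrm{Ent}$ for relative entropy. Jensen's inequality gives $G^0\le\E^Q[R^0_T]+\gamma_0\,\mathrm{Ent}(Q\,|\,\mathbb P)$. Moreover,
\[
R^0_T+\mu\bar Y_0=\int_0^T(b^0+\mu\bar F)\,dt+\int_0^T\xi\cdot dW,\qquad\bar Y_0\ge0 .
\]
Therefore
\begin{equation}\label{eq:G0}
G^0\le\E^Q\int_0^T\Big(b^0-\frac{|\xi|^2}{2\gamma_0}+\mu\bar F\Big)dt\le Tg^{\MF}+C\,\E^Q[I].
\end{equation}
The second inequality is \eqref{eq:omega}, applied with $Z^0$ replaced by $-\mu\bar Z$. This replacement does not affect $\hat q$.

Under $Q$, the drift of $\bar Y$ is
\[
-A^N+\kappa\bar cm+\frac\gamma2\overline{|u|^2}+\frac{\mu|\bar Z|^2-\bar Z\cdot\Sigma^0}{\gamma_0}\ \ge\ \kappa\bar cm+\frac\gamma2\overline{|u|^2}-C .
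\]
Since $\bar cm\ge-a$, the $Q$-expectations of $\int\bar cm$ and $\int\overline{|u|^2}$ are at most $CT$. So are those of $\int|\xi|^2$ and $\int\overline{\omega^2}$, and hence $\E^Q[I^2]\le CT^2$.

By \eqref{eq:Fstar}, the drift of $Y^*$ under $Q$ is at least $|\tilde Z^*|^2/(4\gamma)-\theta\bar cm-C(1+|\xi|^2)$. It follows that $\E^Q\int|\tilde Z^*|^2\le CT$, and so
\[
\mathrm{Ent}(Q\,|\,Q^*)=\frac12\,\E^Q\int_0^T\big|\xi/\gamma_0-\tilde Z^*/\gamma\big|^2dt\le CT .
\]
For every event $E$, the entropy inequality gives $Q(E)\log(1/Q^*(E))\le\mathrm{Ent}(Q\,|\,Q^*)+\log2$. By \eqref{eq:rare}, $Q(I>1)\le CT/\log N$. The Cauchy--Schwarz inequality then yields
\[
\E^Q[I]\le1+CT\sqrt{T/\log N}.
\]
Together with \eqref{eq:G0}, this proves \eqref{eq:short} and completes the proof of Theorem~\ref{thm:log}. \qed

\end{document}
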